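# Rank-Truncated Krylov Subspace Methods and the Numerical Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear systems $\mathcal Ax=b$ whose solution is a matrix or tensor of approximately low rank, such as sampled parametrized linear systems. Low-rank Krylov subspace methods cut their iterates back to a maximal rank $R$, and the resulting errors need not be small. Suppose that the numerical range of $\mathcal A$, which may be nonsymmetric, lies in a known compact convex set $W$ with $0\notin W$. Let $\gamma$ be the optimal convergence factor of polynomial iterations for $W$. We construct a truncated Faber iteration that converges globally with factor $(1+2\theta)\gamma$, provided this is below one, down to a multiple of the best rank-$r$ error. For hierarchical Tucker tensors of order $d$ and $R\ge 2r$, we have $\theta=O(\sqrt{dr/R})$. The iteration feeds the discarded parts back, using auxiliary tensors whose ranks grow linearly between restarts. Without this feedback it can diverge for every $R$. Conversely, for every invertible nonscalar matrix $A$ we construct matrix equations on which no Krylov method with SVD truncation beats the factor of the numerical range of $A$. Their operators are unitarily similar to $I\otimes A$, their solutions have rank one, and their right-hand sides may have high rank.

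## 1 Introduction

Let $A(\alpha)x(\alpha)=b(\alpha)$ be a family of linear systems with $p$ parameters. Sampling the parameters on a tensor grid gives one block diagonal system

$$\mathcal Ax=b,\qquad x\in\mathbb C^{n_1}\otimes\cdots\otimes\mathbb C^{n_d},\quad d=p+1. \tag{1}$$

Kressner and Tobler [11] showed that $x$ is close to a tensor of low rank when the parameter dependence is analytic. They proposed to solve (1) by Richardson, CG and BiCGstab iterations with truncated iterates. For several parameters they impose a maximal rank, which gives up control of the truncation error. They leave open which Krylov subspace methods are robust to truncation, especially for nonsymmetric $\mathcal A$.

The difficulty is that low rank of the solution does not imply low rank of the iterates. A truncation may therefore be as large as the current error, and it cannot be treated as a small perturbation.

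We answer the question in terms of the numerical range $W(\mathcal A)=\{\langle\mathcal Av,v\rangle:\|v\|=1\}$. Except in the lower bounds, we assume that a set $W\subset\mathbb C$ is known with

$$W(\mathcal A)\subseteq W,\qquad W\text{ compact, convex and not a point},\qquad 0\notin W. \tag{2}$$

Let $\gamma<1$ be its convergence factor, defined in Section 2.1. For $W=[1,\kappa]$ this is the CG factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

Our main result, Theorem 3.2, concerns an iteration that applies $\mathcal A$ once per step, to an iterate $x_k$ of hierarchical ranks at most $R$. Let $\tau_r$ be the distance from $x$ to the tensors of hierarchical ranks at most $r\le R$. Then

$$\|x_k-x\|\le\frac{2}{1-\gamma^{k+1}}\left((L\gamma)^k\|x_0-x\|+\frac{(1+L)\tau_r}{1-L\gamma}\right),\qquad L=1+2\sqrt{\frac{(2d-3)r}{R+1-r}},$$

whenever $L\gamma<1$. Nothing is assumed about the size of the truncation errors or the quality of the starting point.

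Theorem 2.9 shows that the numerical range is the correct quantity in the worst case. Under a rank bound, even an operator with two distinct eigenvalues can be as hard as one whose spectrum fills the segment between them. This lower bound uses general operators on matrices, with right-hand sides of unrestricted rank.

**Existing approaches.** Truncation is treated as a perturbation in the analyses of the Richardson method in [11], of GMRES and FOM in [6, 16], and of CG in [18]. Convergence guarantees of this kind need small truncation errors, which a maximal rank does not ensure. Recent low-rank solvers for nonsymmetric problems include [4, 17].

Rank bounds in terms of the solution are available for Richardson-type methods [1, 2]. For matrices, iterative thresholding converges with a rank bound $R=O(\kappa^2r)$ [9], and with $R=O(\kappa r)$ after a suitable shrinkage of the singular values [14]. These two results need only restricted convexity. All four methods take a number of steps proportional to the condition number $\kappa$. We know of no earlier result that retains the Krylov rate for nonsymmetric operators under a fixed rank bound.

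Several ingredients of our approach are known.

- Without truncation, our method is the Faber iteration [7], which contains the Chebyshev iteration [15]. Our estimate then reduces to Beckermann's [3].
- The positivity in Lemma 2.1 underlies [3, 5].
- For matrices, inequalities of the type (11) are due to Liu and Barber [14].
- Our stability proof is a passivity argument in the sense of control theory [12, 21], written with reflections as in operator splitting [13].
- Discarded parts are fed back in other ways in compressed gradient methods [19] and in the proximal method of [20].

The new step is to choose the feedback so that the positivity attached to the numerical range and the orthogonality of truncation enter the same energy inequality.

**Outline.** Section 2 develops the method, its convergence and the lower bounds in the matrix format used for one parameter. Section 3 treats hierarchical Tucker tensors. Section 4 applies the result to a convection-diffusion equation with many parameters. Apart from truncation, all arithmetic is assumed to be exact.

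## 2 One parameter

For $p=1$, the unknown $x$ is the matrix whose columns are the sampled solutions. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. Lemmas 2.1, 2.3 and 2.5 and Proposition 2.4 hold in every finite-dimensional Hilbert space and will be reused for tensors.

Block diagonal structure is not needed, but it makes (2) easy to verify: it suffices that $W$ contains the numerical range of every $A(\alpha)$. A Hermitian positive definite preconditioner $GG^*$, common to all samples, is included by replacing $A(\alpha)$ with $G^{-1}A(\alpha)G^{-*}$. This changes the norm but not the ranks.

### 2.1 Faber polynomials and the numerical range

Let
$$\Psi(w)=cw+c_0+c_1w^{-1}+c_2w^{-2}+\cdots,\qquad c>0,$$
map $\{|w|>1\}$ conformally onto $\mathbb C\setminus W$. Set $\Phi=\Psi^{-1}$ and $\gamma=1/|\Phi(0)|$.

The Faber polynomial $F_k$ is the polynomial part of $\Phi^k$ at infinity. Equivalently,
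$$\frac{w\Psi'(w)}{\Psi(w)-\lambda}=\sum_{k\ge0}F_k(\lambda)w^{-k}$$
for large $|w|$. Comparing coefficients shows that the numbers $f_k=F_k(0)$ satisfy

$$f_0=1,\qquad cf_{k+1}=-kc_k-\sum_{j=0}^kc_jf_{k-j}. \tag{3}$$

Kővári and Pommerenke [10] proved that, for convex $W$, one has $|F_k(\lambda)-\Phi(\lambda)^k|\le1$ for all $\lambda\notin W$ and $k\ge1$. The difference vanishes at infinity, so the Schwarz lemma improves the bound to $1/|\Phi(\lambda)|$; see also [3]. At $\lambda=0$ we obtain

$$0<\gamma^{-k}(1-\gamma^{k+1})\le|f_k|\le2\gamma^{-k}. \tag{4}$$

**Lemma 2.1.** *Under assumption (2), the function*
$$H(w)=\frac{\Psi(w)I-\mathcal A}{w\Psi'(w)}$$
*is analytic for $|w|>1$, including infinity, and $\operatorname{Re}\langle H(w)v,v\rangle\ge0$ for all $v$.*

*Proof.* Analyticity follows from $\Psi'\ne0$ and $c\neq 0$. Let $\|v\|=1$ and $\lambda=\langle\mathcal Av,v\rangle\in W$. By convexity, dilation about $\lambda$ by a factor $t\ge1$ maps $\mathbb C\setminus W$ into itself. Hence
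$$g_t(w)=\Phi\big(\lambda+t(\Psi(w)-\lambda)\big)$$
maps $\{|w|>1\}$ into itself and fixes infinity. The Schwarz lemma gives $|g_t(w)|\ge|w|=|g_1(w)|$. Therefore
$$0\le\frac{\partial}{\partial t}\log|g_t(w)|\Big|_{t=1}=\operatorname{Re}\frac{\Psi(w)-\lambda}{w\Psi'(w)}=\operatorname{Re}\langle H(w)v,v\rangle.\qquad\square$$

### 2.2 Algorithm

Let $\mathcal T$ be a truncation operator, for example the singular value decomposition truncated to rank $R$.

---

**Algorithm 1** Truncated Faber iteration with feedback

**Input:** $\mathcal A$, $b$, a starting point $x_0$, the coefficients of $\Psi$, and $\mathcal T$.

Set $s_0=0$. For $k=0,1,2,\dots$, compute $f_{k+1}$ from (3), and then

$$y_{k+1}=\frac1{cf_{k+1}}\Big(f_k(\mathcal Ax_k-b)-kc_kx_0-\sum_{j=0}^kc_jf_{k-j}\,(x_{k-j}-j\,s_{k-j})\Big), \tag{5}$$

$$x_{k+1}=\mathcal T(y_{k+1}),\qquad s_{k+1}=y_{k+1}-x_{k+1}.$$

---

The classical Faber recurrence is (5) without the terms $j\,s_{k-j}$. Thus an iterate that is $j$ steps old is corrected by $j$ times its discarded part.

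**Short recurrences.** If $W$ is a disc, then $c_j=0$ for $j\ge1$ and Algorithm 1 is the truncated Richardson method of [11]. If $W$ is an ellipse or a segment, then $c_j=0$ for $j\ge2$. For $k\ge2$, (5) becomes
$$cf_{k+1}y_{k+1}=f_k(\mathcal Ax_k-b-c_0x_k)-c_1f_{k-1}(2x_{k-1}-y_{k-1}).$$
This is the Chebyshev iteration with $x_{k-1}$ replaced by the reflected point $2x_{k-1}-y_{k-1}$.

**Storage.** By induction, $y_k$ is a linear combination of $b$ and of $x_j,\mathcal Ax_j$ for $j<k$. Its rank can exceed $R$, but it grows at most linearly in $k$. Corollary 3.3 limits this growth by restarting.

The feedback cannot be omitted, however large $R$ is.

**Example 2.2.** Fix $R\ge1$. Let $D_0,\dots,D_3$ be the diagonal projectors onto four consecutive groups of $R$ coordinates in $\mathbb C^{4R}$, and set $D_{k+4}=-D_k$ for $k\in\mathbb Z$. Define
$$J(D_k)=\omega_kD_{k+1}+\omega_{k-1}D_{k-1},\qquad \omega_k=\begin{cases}4/5,&k\text{ even},\\3/5,&k\text{ odd},\end{cases}$$
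and let $J$ be the identity on the orthogonal complement of these matrices. Then $J$ is self-adjoint and $J^2=I$.

Take $\mathcal A=25I+24J$, $b=0$, $x_0=D_0$ and $W=[1,49]$. Here $\Psi(w)=25+12(w+w^{-1})$ and $\gamma=3/4$, and $|f_k|=(4/3)^k+(3/4)^k$ for $k\ge1$.

Run Algorithm 1 with the truncated SVD of rank $R$, but omit the terms $j\,s_{k-j}$. The matrices $v_0=x_0$ and $v_k=f_kx_k/2$, $k\ge 1$, satisfy
$$v_1=\mathcal T(Jv_0)=\tfrac45D_1,\qquad v_{k+1}=\mathcal T(2Jv_k-v_{k-1}).$$
We claim that $v_k=t_kD_k$, with $t_{k+1}=2\omega_kt_k$ for $k\ge1$. Inductively,
$$2Jv_k-v_{k-1}=t_k\big(2\omega_kD_{k+1}+(2\omega_{k-1}-t_{k-1}/t_k)D_{k-1}\big).$$
The two coefficients in the bracket are $(6/5,7/20)$ for $k=1$, $(8/5,11/30)$ for even $k$, and $(6/5,39/40)$ for odd $k\ge3$. The truncation always keeps the first term, which proves the claim. Consequently,
$$\frac{\|x_{k+2}\|}{\|x_k\|}\longrightarrow\frac{48}{25}\cdot\frac9{16}=\frac{27}{25}>1.$$
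The iteration diverges, although $\mathcal A$ is positive definite and the solution has rank zero. With feedback, Theorem 2.6 below gives convergence with factor $3/4$.

### 2.3 Convergence

The following energy inequality does not depend on how the iterates are truncated.

**Lemma 2.3.** *Assume (2). Let $x_0,x_1,\dots$ be arbitrary, and define $y_k$ by (5), with $s_0=0$ and $s_k=y_k-x_k$. Set*
$$a_k=|f_k|\,\|y_k-x\|,\qquad \tilde a_k=|f_k|\,\|2x_k-y_k-x\|.$$
*Then, for every $k\ge1$,*

$$a_k^2\le4\|x_0-x\|^2+\sum_{j=1}^{k-1}(\tilde a_j^2-a_j^2). \tag{6}$$

*Proof.* Put $E_j=f_j(x_j-x)$ for $j\ge0$ and $S_j=f_js_j$ for $j\ge1$. For the index zero, put $S_0=-E_0$. Multiply (5) by $cf_{k+1}$ and subtract (3) times $x$. Since $b=\mathcal Ax$, this gives
$$cE_{k+1}+\sum_{j=0}^kc_jE_{k-j}-\mathcal AE_k=-cS_{k+1}+\sum_{j=1}^kjc_jS_{k-j},\qquad k\ge0.$$
Together with $cE_0=-cS_0$, these equations are the coefficients of the formal identity
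$$(\Psi(w)I-\mathcal A)\sum_{j\ge0}E_jw^{-j}=-w\Psi'(w)\sum_{j\ge0}S_jw^{-j}.$$
Write $H(w)=\sum_{j\ge0}H_jw^{-j}$. Dividing by $w\Psi'(w)$ yields

$$S_j=-\sum_{i=0}^jH_{j-i}E_i. \tag{7}$$

Let $v(t)=\sum_{j=0}^kE_je^{-\mathrm ijt}$. For $\rho>1$, Lemma 2.1 implies
$$0\le\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\langle H(\rho e^{\mathrm it})v(t),v(t)\rangle\,dt=\operatorname{Re}\sum_{0\le i\le j\le k}\rho^{i-j}\langle H_{j-i}E_i,E_j\rangle.$$
Letting $\rho\to1$ and using (7), we find $\sum_{j=0}^k\operatorname{Re}\langle S_j,E_j\rangle\le0$. The term $j=0$ equals $-\|x_0-x\|^2$. For $j\ge1$,
$$4\operatorname{Re}\langle S_j,E_j\rangle=\|E_j+S_j\|^2-\|E_j-S_j\|^2=a_j^2-\tilde a_j^2.$$
Hence

$$\sum_{j=1}^k(a_j^2-\tilde a_j^2)\le4\|x_0-x\|^2. \tag{8}$$

This holds for every choice of $x_k$, and only $\tilde a_k$ depends on that choice. Taking $x_k=(y_k+x)/2$ makes $\tilde a_k=0$ and turns (8) into (6). $\square$

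By (6), truncation is harmless as long as the reflected point $2\mathcal T(y)-y$ is not much farther from $x$ than $y$ is.

**Proposition 2.4.** *Assume (2), and suppose that there are $L\ge1$ and $\delta\ge0$ with*

$$\|2\mathcal T(y)-y-x\|\le L\|y-x\|+\delta\qquad\text{for all }y. \tag{9}$$

*Then the iterates of Algorithm 1 satisfy, for $k\ge1$,*

$$\|x_k-x\|\le\frac2{1-\gamma^{k+1}}\Big((L\gamma)^k\|x_0-x\|+\delta\sum_{j=0}^{k-1}(L\gamma)^j\Big). \tag{10}$$

*Proof.* Let $V_k$ be the square root of the right-hand side of (6). Then $V_1=2\|x_0-x\|$ and $a_k\le V_k$. By (9), $\tilde a_k\le La_k+\delta|f_k|$. The function $a\mapsto(La+\delta|f_k|)^2-a^2$ is nondecreasing for $a\ge0$, so
$$V_{k+1}^2=V_k^2+\tilde a_k^2-a_k^2\le(LV_k+\delta|f_k|)^2.$$
Since $x_k$ is the midpoint of $y_k$ and $2x_k-y_k$, it follows that
$$|f_k|\,\|x_k-x\|\le\frac{a_k+\tilde a_k}2\le LV_k+\delta|f_k|\le2L^k\|x_0-x\|+\delta\sum_{j=1}^kL^{k-j}|f_j|.$$
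Now divide by $|f_k|$ and apply (4). $\square$

The next lemma gives a way to verify (9).

**Lemma 2.5.** *Let $\mathcal Z$ be a nonempty set and let $\theta,\eta\ge0$. Suppose that, for all $y$ and all $z\in\mathcal Z$, the point $u=\mathcal T(y)$ satisfies*

$$\operatorname{Re}\langle y-u,z-u\rangle\le(\theta\|y-z\|+\eta)\,\|z-u\|. \tag{11}$$

*Then (9) holds with $L=1+2\theta$ and $\delta=(1+L)\operatorname{dist}(x,\mathcal Z)+2\eta$.*

*Proof.* Set $e=u-z$, $s=y-u$, $a=\|e+s\|$ and $h=\theta a+\eta$. Then (11) reads $-\operatorname{Re}\langle s,e\rangle\le h\|e\|$. It follows that
$$\|e\|^2=\operatorname{Re}\langle e+s,e\rangle-\operatorname{Re}\langle s,e\rangle\le(a+h)\|e\|,$$
and therefore
$$\|e-s\|^2=a^2-4\operatorname{Re}\langle s,e\rangle\le a^2+4h(a+h)=(a+2h)^2.$$
This says that $\|2u-y-z\|\le L\|y-z\|+2\eta$. Replacing $z$ by $x$ on both sides costs at most $(1+L)\|x-z\|$. Taking the infimum over $z$ completes the proof. $\square$

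For a matrix with singular value decomposition $y=\sum_i\sigma_iu_iv_i^*$, where missing singular values are taken to be zero, define
$$\mathcal T_R(y)=\sum_{i\le R}\sigma_iu_iv_i^*,\qquad \mathcal T_R'(y)=\sum_{i\le R}\big(\sigma_i-\tfrac12\sigma_{R+1}\big)u_iv_i^*.$$

**Theorem 2.6.** *Assume (2), and let $\tau_r$ be the distance from $x$ to the matrices of rank at most $r$. Consider either of the following choices:*

*(a) $\mathcal T=\mathcal T_R$ with $R\ge r$, and $\theta=\sqrt{r/(R+1-r)}$;*

*(b) $\mathcal T=\mathcal T'_R$ with $R>9r$, and $\theta=8r/(R-9r)$.*

*Then Algorithm 1 satisfies (10) with $L=1+2\theta$ and $\delta=(1+L)\tau_r$.*

*Proof.* We verify (11) with $\eta=0$ for every $z$ of rank at most $r$. Write $u=\mathcal T(y)$, $s=y-u$ and $\sigma=\sigma_{R+1}$. In both cases the spectral norm of $s$ is at most $\sigma$.

(a) We have $u=Py$ for an orthogonal projector $P$, and hence $\langle s,z-u\rangle=\langle s,(I-P)z\rangle$. The matrix $(I-P)z=(I-P)(z-u)$ has rank at most $r$ and norm at most $\|z-u\|$. Thus $|\langle s,z-u\rangle|\le\sigma\sqrt r\,\|z-u\|$. By the Eckart–Young theorem,

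$$(R+1-r)\sigma^2\le\sum_{i>r}\sigma_i^2\le\|y-z\|^2, \tag{12}$$

which gives (11).

(b) Let $u'$ consist of the first $r$ terms of $u$. It is a best rank-$r$ approximation of $u$, so $\|z-u'\|\le2\|z-u\|$. The matrix $z-u'$ has rank at most $2r$, and $\langle s,u-u'\rangle\ge(R-r)\sigma^2/4$. Therefore
$$\operatorname{Re}\langle s,z-u\rangle\le2\sqrt{2r}\,\sigma\|z-u\|-\frac{R-r}4\sigma^2\le\vartheta\|z-u\|^2,\qquad\vartheta=\frac{8r}{R-r}<1.$$
This implies $(1-\vartheta)\|z-u\|^2\le\operatorname{Re}\langle z-y,z-u\rangle$, and so $\|z-u\|\le\|y-z\|/(1-\vartheta)$. Hence (11) holds with $\theta=\vartheta/(1-\vartheta)=8r/(R-9r)$. $\square$

The algorithm does not use $r$, so the estimate holds for all admissible $r$ at once. If $\theta\le(1-\gamma)/4$, then

$$L\le1+\tfrac12(1-\gamma)\le\gamma^{-1/2},\qquad\text{and hence}\qquad L\gamma\le\sqrt\gamma. \tag{13}$$

This is achieved with $R=O(r/(1-\gamma)^2)$ in case (a), and with $R=O(r/(1-\gamma))$ in case (b).

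### 2.4 Lower bounds

We first specify the methods to which the lower bounds apply.

**Definition 2.7.** A *truncated Krylov method with rank bound $R$* builds a finite list of matrices, starting with $b$. Each further entry is one of the following:

1. a linear combination of earlier entries, with arbitrary coefficients;
2. a truncation of an earlier entry, which keeps at most $R$ dominant nonzero terms of its singular value decomposition and may rescale them;
3. a product $\mathcal Ay$, where $y$ is an earlier entry of rank at most $R$.

For a matrix with mutually orthogonal columns, the right singular vectors are taken to be coordinate vectors. This convention matters only when singular values coincide.

The definition covers Algorithm 1 with $x_0=0$ and either truncation of Theorem 2.6. It also covers unpreconditioned low-rank CG, BiCGstab and GMRES, started at zero, when every argument of $\mathcal A$ is truncated to rank at most $R$. Memory is unrestricted, and the coefficients may even depend on the solution.

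For a convex set containing the origin, we put $\gamma=1$. The next lemma is a classical fact.

**Lemma 2.8.** *Let $W$ be compact, convex and not a point, and let $k\ge1$. There are $\lambda_1,\dots,\lambda_\ell\in W$ and a unit vector $\xi\in\mathbb C^\ell$ such that, with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$,*
$$\|\varphi(\Lambda)\xi\|\ge\gamma^k$$
*for all polynomials $\varphi$ of degree at most $k$ with $\varphi(0)=1$.*

*Proof.* If $0\in W$, take $\ell=1$ and $\lambda_1=0$. Otherwise, $\varphi(\Psi(w))/w^k$ is analytic for $|w|>1$, including infinity, and continuous up to the unit circle. Its modulus at $\Phi(0)$ is $\gamma^k$. The Poisson formula and the Cauchy–Schwarz inequality give
$$\gamma^{2k}\le\int|\varphi|^2\,d\nu,$$
where $\nu$ is the image under $\Psi$ of the Poisson measure at $\Phi(0)$. This is a probability measure on $W$ that does not depend on $\varphi$.

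By Carathéodory's theorem on convex hulls, some finitely supported probability measure on $W$ has the same moments $\int\lambda^i\bar\lambda^j\,d\nu$ for $0\le i,j\le k$. Take its atoms as the $\lambda_i$ and the square roots of its weights as the $\xi_i$. $\square$

**Theorem 2.9.** *Let $A\in\mathbb C^{n\times n}$ be invertible and not a multiple of the identity, and let $\gamma$ be the convergence factor of $W(A)$. For all $k\ge0$ and $R\ge1$, there is an operator $\mathcal A$ on a space of matrices, unitarily similar to $I\otimes A$, and a matrix $x$ of rank one with the following property. If a truncated Krylov method with rank bound $R$ starts from $b=\mathcal Ax$ and uses at most $k$ products, then each of its entries $\tilde x$ satisfies*
$$\|\tilde x-x\|\ge2^{-1/2}\gamma^{k+1}\|x\|.$$

*Proof.* Apply Lemma 2.8 to $W(A)$ with degree $k+1$. Since $\lambda_i\in W(A)$, there is a matrix $A_i$, unitarily similar to $A$, whose $(1,1)$ entry is $\lambda_i$.

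Set $M=2kR+1$ and $N=\ell Mn$. Index the rows of an $N\times N$ matrix lexicographically by triples $(i,j,\mu)$ with $i\le\ell$, $j\le M$ and $\mu\le n$. Mark one position in each row: the first column if $\mu=1$, and the diagonal position if $\mu\ge2$. Let $\mathcal V$ be the space of matrices supported on the marked positions. For $y\in\mathcal V$, let $y[i,j]\in\mathbb C^n$ collect the marked entries of the rows $(i,j,\cdot)$.

On $\mathcal V$, define $(\mathcal Ay)[i,j]=A_i\,y[i,j]$. The dimension $N^2-N$ of $\mathcal V^\perp$ is a multiple of $n$, so we can let $\mathcal A$ act there as $I\otimes A$ in some orthonormal basis. Define $x\in\mathcal V$ by $x[i,j]=\xi_ie_1$. Only the first column of $x$ is nonzero, and $\|x\|^2=M$.

The columns of a matrix in $\mathcal V$ have disjoint supports. Its rank is therefore the number of its nonzero columns, and a truncation multiplies each column by a scalar. In particular, all entries of the list lie in $\mathcal V$.

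Call an index $j$ *touched* if some argument $y$ of a product has $y[i,j]_\mu\ne0$ for some $i$ and some $\mu\ge2$. Each such entry occupies a column of its own, so at most $kR$ indices are touched.

Fix an untouched $j$ and put $v(y)=(y[i,j]_1)_{i=1}^\ell$. The map $v$ is linear, with $v(x)=\xi$ and $v(b)=\Lambda\xi$. A truncation multiplies $v(y)$ by a scalar, because all its components lie in the first column. Each product performed by the method satisfies $v(\mathcal Ay)=\Lambda v(y)$, because $j$ is untouched. By induction,
$$v(\tilde x)\in\operatorname{span}\{\Lambda\xi,\dots,\Lambda^{k+1}\xi\}.$$
Lemma 2.8 gives $\|v(\tilde x)-\xi\|\ge\gamma^{k+1}$. Summing over the untouched indices yields
$$\|\tilde x-x\|^2\ge(M-kR)\gamma^{2k+2}\ge\tfrac12\gamma^{2k+2}\|x\|^2.\qquad\square$$

If $0\notin W(A)$, Theorem 2.6(a) applies to these systems with $r=1$ and $\tau_r=0$. After $k$ products, Algorithm 1 with $x_0=0$ has relative error at most
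$$\frac{2}{1-\gamma^{k+2}}\big((1+2R^{-1/2})\gamma\big)^{k+1}.$$
The upper and lower convergence factors thus agree as $R\to\infty$, for every such $A$.

In contrast, untruncated GMRES solves the same systems in at most $n$ steps. For $A=\operatorname{diag}(1,\kappa)$, a rank bound replaces termination in two steps by the Chebyshev rate. For $A=\operatorname{diag}(1,-1)$, it can force stagnation for any prescribed number of steps. Note that the systems depend on $k$ and $R$, that $\mathcal A$ couples different columns, and that $b$ may have high rank.

It is also necessary for $R/r$ to grow as $\gamma\to1$.

**Proposition 2.10.** *Let $\kappa\ge36$ and $r\ge1$. There is a Hermitian positive definite system with condition number at most $\kappa$ and a solution $x$ of rank $r$ with the following property. If a truncated Krylov method with rank bound $R$ uses at most $k$ truncations, and $(k+1)R\le\kappa r/36$, then each of its entries of rank at most $R$ is orthogonal to $x$.*

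*Proof.* Let $N=\lfloor\kappa r/36\rfloor\ge r$. Set $x=\operatorname{diag}(0_N,I_r)$, $g=\operatorname{diag}(I_N,\frac12I_r)$ and
$$\mathcal Ay=y-\frac{\langle y,x\rangle}r\,x+\frac{\langle y,g\rangle}N\,g.$$
On $\operatorname{span}\{g,x\}$, this operator has the matrix $\left(\begin{smallmatrix}2&t\\t&t^2\end{smallmatrix}\right)$ in an orthonormal basis, where $t^2=r/(4N)$. On the complement it is the identity. The $2\times2$ matrix has determinant $t^2$ and trace at most $3$. Hence the spectrum of $\mathcal A$ lies in $[t^2/3,3]\subseteq[3/\kappa,3]$. Moreover, $b=\mathcal Ax$ is a multiple of $g$.

We claim that after $i\le k$ truncations there is a set $\mathcal I\subseteq\{1,\dots,N\}$ with $|\mathcal I|\le iR$ such that every entry of the list is diagonal and agrees outside $\mathcal I$ with some multiple $\beta g$. This holds initially and is preserved by linear combinations.

If $\beta\ne0$, the entry has at least $N-kR\ge R$ diagonal elements of modulus $|\beta|$, while its last $r$ elements have modulus $|\beta|/2$. Its rank then exceeds $R$, and truncation removes the last $r$ elements. If $\beta=0$, these elements already vanish. A truncation is therefore supported on at most $R$ of the first $N$ positions, which we add to $\mathcal I$.

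An entry $y$ of rank at most $R$ must have $\beta=0$. It follows that $\langle y,x\rangle=0$ and $\mathcal Ay\in y+\operatorname{span}\{g\}$. This proves the claim and the proposition. $\square$

For $W=[1,\kappa]$ we have $1/(1-\gamma)=(\sqrt\kappa+1)/2$. Reducing the error with $O(1/(1-\gamma))$ truncations thus requires $R=\Omega(r/(1-\gamma))$, which is the order attained in Theorem 2.6(b).

## 3 Multiple parameters

We now turn to tensors of order $d\ge2$ in the hierarchical Tucker format [8]. Fix a binary dimension tree. Each node $t\subseteq\{1,\dots,d\}$ defines a matricization $y_{(t)}$, whose rows correspond to the modes in $t$. The ranks of these matrices are the hierarchical ranks of $y$. Algorithm 1 and Proposition 2.4 remain unchanged, so it remains to establish (11).

### 3.1 Truncation of hierarchical Tucker tensors

We use sequential truncation from the leaves to the root, cf. [8]. The order is important, because it makes the entire truncation an orthogonal projection.

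The two children of the root have the same rank, so one of them can be omitted. List the other $D=2d-3$ non-root nodes as $t_1,\dots,t_D$, with every node preceding its ancestors. Fix a maximal rank $R$ and a tolerance $\eta\ge0$.

Starting from $y^{(0)}=y$, set $y^{(i)}=\pi_iy^{(i-1)}$. Here $\pi_i$ acts on the modes in $t_i$ as the orthogonal projector onto the $R_i$ dominant left singular vectors of $y^{(i-1)}_{(t_i)}$. The number $R_i$ is the smallest rank for which the discarded part has norm at most $\eta/\sqrt D$, or $R$ if that is smaller. In particular, only nonzero singular values are retained. We put $\mathcal T_{R,\eta}(y)=y^{(D)}$.

**Lemma 3.1.** *The tensor $\mathcal T_{R,\eta}(y)$ has hierarchical ranks at most $R$. For every $z$ with hierarchical ranks at most $r\le R$, inequality (11) holds with*
$$\theta=\sqrt{\frac{Dr}{R+1-r}}.$$

*Proof.* We first show that the $\pi_i$ commute. Suppose that this is known for $\pi_1,\dots,\pi_{i-1}$, and let $j<i$. Either $t_j\cap t_i=\emptyset$, in which case there is nothing to prove, or $t_j\subset t_i$. In the second case the induction hypothesis gives $\pi_jy^{(i-1)}=y^{(i-1)}$. So $\pi_j$, acting on the modes in $t_i$, fixes the column space of $y^{(i-1)}_{(t_i)}$. Hence $\pi_j\pi_i=\pi_i$, and taking adjoints gives $\pi_i\pi_j=\pi_i$.

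It follows that $P_0=I$ and $P_i=\pi_i\cdots\pi_1$ are orthogonal projectors with decreasing ranges. The tensor $u=P_Dy$ is fixed by every $\pi_i$, which proves the rank bound. The differences
$$Q_i=P_{i-1}-P_i=(I-\pi_i)P_{i-1}$$
are mutually orthogonal projectors with sum $I-P_D$. Therefore

$$\langle y-u,z-u\rangle=\sum_{i=1}^D\langle Q_iy,Q_iz\rangle,\qquad\sum_{i=1}^D\|Q_iz\|^2=\|(I-P_D)(z-u)\|^2\le\|z-u\|^2. \tag{14}$$

For $j<i$, the projector $\pi_j$ acts either within $t_i$ or within its complement, so it cannot increase the rank at $t_i$. Thus both $P_{i-1}z$ and $Q_iz$ have rank at most $r$ at this node.

Suppose that $R_i=R$. Applying (12) to the matricizations of $P_{i-1}y$ and $P_{i-1}z$, we see that the spectral norm of $(Q_iy)_{(t_i)}$ is at most $\|y-z\|/\sqrt{R+1-r}$. This gives
$$|\langle Q_iy,Q_iz\rangle|\le\sqrt{\frac r{R+1-r}}\;\|y-z\|\,\|Q_iz\|.$$
If instead $R_i<R$, then $\|Q_iy\|\le\eta/\sqrt D$. In both cases,
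$$|\langle Q_iy,Q_iz\rangle|\le D^{-1/2}(\theta\|y-z\|+\eta)\,\|Q_iz\|.$$
Summing over $i$ and using (14) with the Cauchy–Schwarz inequality proves (11). $\square$

### 3.2 Convergence and computational cost

**Theorem 3.2.** *Assume (2), and let $\tau_r$ be the distance from the solution of (1) to the tensors of hierarchical ranks at most $r\le R$. Suppose that*
$$L=1+2\sqrt{\frac{(2d-3)r}{R+1-r}}\qquad\text{satisfies}\qquad L\gamma<1.$$
*Then, for every $x_0$ and all $k\ge1$, the iterates of Algorithm 1 with $\mathcal T=\mathcal T_{R,\eta}$ have hierarchical ranks at most $R$ and satisfy*
$$\|x_k-x\|\le\frac2{1-\gamma^{k+1}}\left((L\gamma)^k\|x_0-x\|+\frac{(1+L)\tau_r+2\eta}{1-L\gamma}\right).$$

*Proof.* By Lemmas 3.1 and 2.5, condition (9) holds with $\delta=(1+L)\tau_r+2\eta$. Apply Proposition 2.4 and bound the geometric sum. $\square$

Restarting bounds the ranks of the auxiliary tensors as well.

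**Corollary 3.3.** *Assume (2), and let*
$$R\ge r+\frac{16(2d-3)\,r}{(1-\gamma)^2},\qquad k_*=\left\lceil\frac4{1-\gamma}\right\rceil.$$
*Run Algorithm 1 with $\mathcal T_{R,\eta}$ from $x_0=0$, and restart it from the current iterate every $k_*$ steps. The result $\tilde x$ of $\ell$ cycles satisfies*
$$\|\tilde x-x\|\le3^{-\ell}\|x\|+\frac{16(\tau_r+\eta)}{1-\gamma}.$$
*If $\mathcal A$ is a sum of $q$ Kronecker products and $b$ is given with hierarchical ranks at most $r_b$, then all $y_k$ have representations with ranks at most*
$$\bar R=r_b+k_*(q+1)R.$$
*Each step then requires one application of $\mathcal A$ to a tensor of ranks at most $R$, and $O(d^2(\bar R^4+n\bar R^2))$ further operations, where $n=\max_\mu n_\mu$.*

*Proof.* The choice of $R$ gives $\theta\le(1-\gamma)/4$. By (13), we have $L\le3/2$, $L\gamma\le\sqrt\gamma$ and $1-L\gamma\ge(1-\gamma)/2$. Also $\gamma^{k_*}\le e^{-4}$. By Theorem 3.2, one cycle turns an error $\varepsilon$ into at most
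$$\frac2{1-e^{-4}}\left(e^{-2}\varepsilon+\frac{5(\tau_r+\eta)}{1-\gamma}\right)\le\frac\varepsilon3+\frac{32}{3}\cdot\frac{\tau_r+\eta}{1-\gamma}.$$
Summing over the cycles proves the error bound.

Within a cycle, $y_k$ is a linear combination of $b$, at most $k_*$ iterates, and their images under $\mathcal A$. Its coefficients follow from the scalar recurrence induced by (5). Concatenating the representations of these tensors gives the ranks $\bar R$. The singular vectors at one node can be computed in $O(d(\bar R^4+n\bar R^2))$ operations [8], and this is done for $D$ nodes. $\square$

Thus any approximation result for the solution alone yields a convergent algorithm with bounded ranks, provided that (2) holds and $\mathcal A$ and $b$ have the stated structure. For analytic parameter dependence, bounds on $\tau_r$ follow from [11, Theorems 2.4 and 3.6].

## 4 Application to a parametrized convection-diffusion equation

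The nonsymmetric model problem of [11, Section 6] has the form
$$-\nabla\cdot(\sigma\nabla u)+\mathbf v\cdot\nabla u=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega.$$
The domain $\Omega$ is bounded and the velocity $\mathbf v$ is constant. The coefficient $\sigma$ equals $1+\alpha_\mu$ on the $\mu$th of $p$ disjoint inclusions and $1$ elsewhere. We take $\alpha_\mu\in[0,\kappa-1]$.

A conforming Galerkin discretization gives
$$A(\alpha)=K(\alpha)+C,\qquad K(\alpha)=K_0+\sum_{\mu=1}^p\alpha_\mu K_\mu.$$
Here $K_0$ is the stiffness matrix of the Laplacian, and $K_0\preceq K(\alpha)\preceq\kappa K_0$. The convection matrix $C$ is real and skew-symmetric. It satisfies
$$|u^*Cu|\le\beta\,u^*K_0u,\qquad\beta=|\mathbf v|\,C_P,$$
where $C_P$ is the Poincaré constant of $\Omega$.

After symmetric preconditioning with $K_0$, the operator $\mathcal A$ is a sum of $p+1$ Kronecker products, and
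$$W(\mathcal A)\subseteq[1,\kappa]+\mathrm i[-\beta,\beta].$$
The squared tensor norm becomes the sum of the squared $H_0^1$ norms over all samples.

Let $W$ be the elliptic disc with centre $c_0=(\kappa+1)/2$, horizontal semi-axis $h_1=\kappa/2$ and vertical semi-axis $h_2=\beta\sqrt\kappa$. Its leftmost point is $1/2$. It contains the rectangle above because $(1-1/\kappa)^2+1/\kappa\le1$. We have
$$\Psi(w)=\frac{h_1+h_2}2\,w+c_0+\frac{h_1-h_2}{2w},$$
so Algorithm 1 is a three-term recurrence with explicit coefficients.

**Corollary 4.1.** *For this problem, let $\Gamma=1+(1+2\beta)\sqrt\kappa$, $R\ge r+16(2p-1)\Gamma^2r$ and $0<\epsilon<1$. After at most $\lceil4\Gamma\rceil\lceil\log_3(1/\epsilon)\rceil$ steps, the restarted iteration of Corollary 3.3 returns a tensor $\tilde x$ of hierarchical ranks at most $R$ with*
$$\|\tilde x-x\|\le\epsilon\|x\|+16\,\Gamma\,(\tau_r+\eta).$$

*Proof.* Solving $\Psi(w)=0$ gives
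$$\gamma^{-1}=\frac{c_0+\sqrt{c_0^2-h_1^2+h_2^2}}{h_1+h_2}.$$
We have $c_0^2-h_1^2\ge\kappa/2$ and $\sqrt{\beta^2+1/2}-\beta\ge1/(2+4\beta)$. Consequently,
$$\gamma^{-1}-1\ge\frac{\frac12+\frac{\sqrt\kappa}{2+4\beta}}{\frac\kappa2+\beta\sqrt\kappa}\ge\frac1{(1+2\beta)\sqrt\kappa}.$$
Hence $1/(1-\gamma)\le\Gamma$, and Corollary 3.3 applies with $2d-3=2p-1$. $\square$

The bound on the number of steps is independent of the mesh, the sampling and the number of parameters. For fixed $\beta$ it grows like $\sqrt\kappa$. The standard bound for CG on the normal equations grows like $\kappa$, even without truncation.

## 5 Conclusions

When the numerical range lies in a known compact convex set that excludes the origin, a fixed rank bound is compatible with Krylov acceleration, also for nonsymmetric operators. The Faber iteration with feedback converges down to a multiple of the best rank-$r$ error, with a factor that tends to the optimal one as $R/r$ grows. For general matrix equations, no method covered by Definition 2.7 has a better worst-case factor, regardless of how the eigenvalues cluster.

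Some questions remain open. Algorithm 1 needs the set $W$, and we do not know a method that achieves the same bound while choosing its coefficients from inner products, as CG does. For tensors, our analysis requires $R/r$ of order $d/(1-\gamma)^2$, whereas order $1/(1-\gamma)$ suffices for matrices. The lower bound of Theorem 2.9 leaves room for faster methods that exploit block diagonal structure or a right-hand side of low rank. Finally, our rank bounds are worst-case estimates, and we have not tested numerically how much of the extra rank is needed in practice.
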